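\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\fM}{\mathcal{M}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\sav}{sav}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Binary Linearization Complexity of\\ Polynomials with Integer Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
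Walter proved that, outside a null set, every pseudo-Boolean function of $n$ variables has the largest possible linearization complexity $2^n-n-1$.
This leaves open the case of integer coefficients.
We show that for random $L$-bit coefficients his conclusion has a sharp threshold at $L=(1+o(1))4^n$, and that $\lfloor(1+o(1))4^n/L\rfloor$ auxiliary variables can be saved whenever $L/2^n\to\infty$.
For $L\ge 2^{3n/2}$, a saving of the same order is possible for \emph{every} polynomial with $L$-bit coefficients.
If only products of possibly complemented variables are allowed, the threshold is $\Theta(n2^n)$, and we determine the order of the saving for all $L$.
\end{abstract}

\section{Introduction}

A \emph{linearization} of size $k$ of a pseudo-Boolean function $f:\{0,1\}^n\to\R$ writes $f$ as an affine function plus a real linear combination of $k$ members of a family $\fG$.
The least such $k$ is the \emph{linearization complexity} $\lc_\fG(f)$, which Walter~\cite{Walter} introduced to count auxiliary variables in integer programming formulations.
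He studied the family $\fB$ of all Boolean functions, the family $\fC$ of products
\[
g_{I,J}(x)=\prod_{i\in I}x_i\prod_{j\in J}(1-x_j),\qquad I\cap J=\varnothing,
\]
and the family $\fM$ of monomials $x^I=g_{I,\varnothing}$.

Put $N=2^n$ and $M=2^n-n-1$, and let $\fM\subseteq\fG\subseteq\fB$.
The multilinear expansion $f=\sum_S c_Sx^S$ shows that $\lc_\fG(f)\le M$.
We call
\[
\sav_\fG(f)=M-\lc_\fG(f)
\]
the \emph{saving} of $f$.
Walter's main theorem~\cite[Theorem~6]{Walter}, which parallels a result on quadratizations by Anthony et al.~\cite{ABCG}, says that the functions with positive saving form a null set.
The polynomials with integer coefficients form a null set as well, so the theorem makes no assertion about them.

We determine how long integer coefficients must be for the theorem to hold, and by how much it fails for shorter ones.
Let $q=2^L$ and $[q]=\{0,1,\dots,q-1\}$.
A \emph{random $L$-bit polynomial} has independent coefficients $c_S$ that are uniform on $[q]$.
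For such a polynomial we prove that, with probability tending to $1$,
\begin{align*}
\sav_\fB(f)&=\Big\lfloor(1+o(1))\frac{N^2}{L}\Big\rfloor &&\text{if } L/N\to\infty &&\text{(Theorem~\ref{thm_random})},\\
\sav_\fC(f)&=\Big\lfloor\Theta\Big(\frac{nN}{n+L}\Big)\Big\rfloor &&\text{for all } L\ge1 &&\text{(Theorem~\ref{thm_complement})}.
\end{align*}
Thus the conclusion of Walter's theorem sets in at $(1+o(1))4^n$ bits for $\fB$ and at $\Theta(n2^n)$ bits for $\fC$.
For $\fM$ it sets in at about $n$ bits, since $\sav_\fM(f)$ just counts vanishing coefficients.
At the price of a constant factor we also remove the randomness for $\fB$: if $L\ge N^{3/2}$, then every polynomial with $L$-bit coefficients has saving $\lfloor\Omega(N^2/L)\rfloor$ (Theorem~\ref{thm_every}).

The upper bounds on the savings follow by counting, and our contribution is the existence of matching linearizations.
Two lines of earlier work are related.
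The first concerns the least number of reals whose partial sums contain a given set.
Moulton~\cite{Moulton} and Develin~\cite{Develin} initiated its study, with emphasis on particular sequences such as powers and factorials, and Grozev~\cite{Grozev} recently improved several of their lower bounds.
The second concerns subspaces spanned by random vertices of a cube~\cite{Odlyzko,VoigtZiegler}.
Tikhomirov's singularity bound~\cite{Tikhomirov} implies that the vertices of the $m$-cube span $2^{(1-o(1))m^2}$ hyperplanes.
This suggests the value $4^n$, but it does not show that these hyperplanes cover most, let alone all, integer points of a box.

\paragraph{Example.}
The polynomial $f=3x_1x_2+5x_1x_3+6x_2x_3-7x_1x_2x_3$ has the values $y=(3,5,6,7)$ at the points with at least two ones, and vanishes elsewhere.
Its three binary digits give $\lc_\fB(f)\le3<M$.
The same three functions work whenever $y_1+y_2+y_3=2y_4$, since they span this hyperplane.
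In contrast, the hyperplane $y_1=5y_2$ is not spanned by $0/1$-vectors.
Our task is to find relations of the first kind.

\paragraph{Outline.}
Section~\ref{sec_basic} contains the counting bound and two simple tools.
For the family $\fB$, Section~\ref{sec_random} treats random polynomials and Section~\ref{sec_every} treats arbitrary ones.
Section~\ref{sec_complement} deals with $\fC$, and Section~\ref{sec_open} lists open problems.
Logarithms have base $2$, and \emph{whp} means with probability $1-o(1)$.
In asymptotic statements the growing parameter is assumed to be sufficiently large.

\section{Basic results}
\label{sec_basic}

\paragraph{Counting.}
Over any field, an affine subspace of dimension $d$ is parametrized by $d$ of the coordinates.
This gives the following standard fact (cf.~\cite{Odlyzko}).
\begin{itemize}
\item[$(*)$] If the coordinates of a random vector are independent and take each value with probability at most $p$, then the vector lies in a given affine subspace of codimension $r$ with probability at most $p^r$.
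\end{itemize}

\begin{proposition}
\label{thm_counting}
A random $L$-bit polynomial satisfies $\sav_\fB(f)<N^2/L$ and $\sav_\fC(f)<2nN/(n+L)$ whp.
\end{proposition}

\begin{proof}
If $\sav_\fG(f)\ge r$, then $(c_S)_{|S|\ge2}$ lies in the span of the corresponding coefficient vectors of $M-r$ members of $\fG$.
By $(*)$ this has probability at most $|\fG|^{M-r}2^{-Lr}$, where only functions of $n$ variables are counted.
For $|\fB|=2^N$ and $r\ge N^2/L$ the bound is at most $2^{-N}$.
For $|\fC|=3^n$ and $r\ge2nN/(n+L)$ it is at most $2^{1.6nN-(n+L)r}\le2^{-0.4nN}$.
\end{proof}

\paragraph{Partial sums.}
The \emph{rank} $\rk(y)$ of $y\in\R^m$ is the least number $k$ of real \emph{weights} whose partial sums include all entries of $y$.
Equivalently, $y=Aw$ for some $A\in\{0,1\}^{m\times k}$ and $w\in\R^k$.
With $f$ we associate the vector $y(f)\in\R^M$ with entries
\[
y_S=\sum_{T\subseteq S,\ |T|\ge2}c_T\qquad(|S|\ge2),
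\]
listed by increasing $|S|$.
The next bound is one direction of~\cite[Theorem~8]{Walter}.\footnote{That theorem is stated as an equality, but the other direction can fail. The parity of four variables has $\lc_\fB(f)=1$, whereas $y(f)$ has the entries $-2$ and $-4$. We use only the inequality.}

\begin{proposition}
\label{thm_rank}
Every $f$ satisfies $\lc_\fB(f)\le\rk(y(f))$.
\end{proposition}

\begin{proof}
Let $y(f)=Aw$.
Extend the columns of $A$ by zeros at the points with at most one nonzero coordinate.
The resulting Boolean functions, weighted by $w$, add up to $\sum_{|S|\ge2}c_Sx^S$.
\end{proof}

We will repeatedly use second moments of random partial sums, in the manner of Impagliazzo and Naor~\cite{IN}.
The \emph{collision probability} of a distribution is the probability that two independent samples agree.

\begin{proposition}
\label{thm_pairwise}
The nonempty partial sums of $k$ independent uniform elements of a finite abelian group $G$ are uniform and pairwise independent.
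They miss a given element with probability at most $|G|/(2^k-1)$.
\end{proposition}

\begin{proof}
Of two distinct nonempty index sets, one has an index that the other lacks.
This gives the first claim, and Chebyshev's inequality gives the second.
\end{proof}

\section{Random Polynomials}
\label{sec_random}

\begin{theorem}
\label{thm_random}
Fix $\eps\in(0,1)$ and let $L/N\to\infty$.
Then whp a random $L$-bit polynomial satisfies
\[
\big\lfloor(1-\eps)N^2/L\big\rfloor\le\sav_\fB(f)<N^2/L.
\]
\end{theorem}

If $N^2/L$ converges to a non-integer, this determines $\lc_\fB(f)$ exactly.
It also locates the threshold.

\begin{corollary}
Let $f$ be a random $L$-bit polynomial.
If $L\ge4^n$, then whp $\lc_\fG(f)=2^n-n-1$ holds for all $\fM\subseteq\fG\subseteq\fB$.
If $L=\lfloor(1-\eps)4^n\rfloor$ for a fixed $\eps\in(0,1)$, then whp this fails for $\fB$.
\end{corollary}

We first solve the problem over a finite field.
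We then transfer the solution to a small fraction of all integer vectors, and finally amplify that fraction without losing any of the saving.

\paragraph{Finite fields.}
A subspace of codimension $r$ in $\F_\ell^m$ typically contains about $2^m/\ell^r$ binary vectors.
We show that they span it once this number is exponentially large.

\begin{proposition}
\label{thm_field}
Fix $\eps\in(0,1)$.
Let $m\to\infty$, let $\ell\to\infty$ be prime, and let $r\ge1$ satisfy $\ell^r\le2^{(1-\eps)m}$.
Then whp the kernel of a uniformly random linear map $\varphi:\F_\ell^m\to\F_\ell^r$ is spanned by $0/1$-vectors.
\end{proposition}

\begin{proof}
Put $G=\F_\ell^r$, $m_0=\lceil(1-\eps/2)m\rceil$, $b=\lceil5/\eps\rceil$, $\delta=\eps/(10b)$ and $\mu=2^{m_0}/|G|\ge2^{\eps m/2}$.
Until Step~3 we use only the first $m_0$ coordinates.
Let $V$ be the kernel of $\varphi$ on these, and split them into $b$ blocks of size at most $\eps m/4$.
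By Proposition~\ref{thm_pairwise} and the inequalities of Chebyshev and Markov, the following hold whp.
\begin{enumerate}
\item[(i)] $V$ contains at least $(1-1/m)\mu$ binary vectors.
\item[(ii)] For each block, the images of the binary vectors vanishing on it cover all but a fraction $m^{-2}$ of $G$.
\end{enumerate}

\emph{Step 1: whp the binary vectors in $V$ span at least $(1-\delta)m_0$ dimensions.}
We adapt Odlyzko's argument~\cite{Odlyzko}.
If $g\in\F_\ell^j$ has at least $s$ nonzero entries and $a\in\{0,1\}^j$ is uniform, then Fourier inversion and H\"older's inequality give
\[
\max_x\Pr[a\cdot g=x]\le\frac1\ell\sum_{\xi=0}^{\ell-1}|\cos(\pi\xi/\ell)|^s\le\frac1\ell+\frac1{\sqrt s}.
\]
Let $A\in\{0,1\}^{m_0\times j}$ be uniform, where $j\le(1-\delta)m_0$.
If $A$ has rank $j$, then $g$ is determined by the entries of $Ag$ in $j$ independent rows.
Take a union bound over these rows and entries, and expose the other rows last.
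The probability that $A$ has rank $j$ and $Ag$ is binary for some $g$ with at least $s$ nonzero entries is then at most
\[
4^m\big(2/\ell+2/\sqrt s\big)^{\delta m_0}\le2^{-m}
\]
for a suitable constant $s$.
By $(*)$, the remaining $g$ yield at most $(2m)^s$ binary vectors $Ag$.

Now draw $a_1,a_2,\dots$ independently and uniformly from the binary vectors in $V$.
The probability that (i) holds and that the first $j$ draws form a given linearly independent tuple is at most $|G|^{-j}((1-1/m)\mu)^{-j}\le4\cdot2^{-m_0j}$.
Hence the probability that (i) holds and that the first linear dependence occurs at $a_{j+1}$ is at most $4\cdot2^{-m}+2(2m)^s/\mu$.
The sum over $j\le(1-\delta)m_0$ is $o(1)$.

\emph{Step 2: many fibers enlarge a given proper subspace $W$ of $V$.}
Call $x\in G$ \emph{useful} if it has two binary preimages whose difference is not in $W$.
We show that (ii) forces a fraction of at least $1/(4b)$ of $G$ to be useful.

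Binary vectors cover more than half of $G$, so every $x$ has a preimage $u(x)\in\{0,1,2\}^{m_0}$.
The vectors $u(x)+e_i-u(x+\varphi e_i)$ span $V$, as one sees by writing an element of $V$ as a sum of unit vectors $e_i$ and telescoping.
One of them, say $z$, is not in $W$.
Write $z=z_1+\dots+z_{3b}$, where each $z_\nu$ has entries in $\{0,\pm1\}$ and is supported in one block.

For uniform $x\in G$ put $x_\nu=x+\varphi(z_1+\dots+z_\nu)$.
Each $x_\nu$ is uniform, and $x_{3b}=x_0$.
By (ii), with probability $1-o(1)$ every $x_{\nu-1}$ has a binary preimage $a_\nu$ that, on the block of $z_\nu$, is the indicator of the negative entries of $z_\nu$.
With $a_{3b+1}=a_1$, both $a_\nu+z_\nu$ and $a_{\nu+1}$ are then binary preimages of $x_\nu$.
Their differences add up to $z$, so some $x_\nu$ is useful.
The fraction of useful elements is therefore at least $(1-o(1))/(3b)$.

\emph{Step 3: completion.}
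Start with the span $W$ from Step~1, and expose $\varphi e_i$ for $i=m_0+1,\dots,m$.
If $-\varphi e_i$ is useful, with preimages $a$ and $a'$, then $a+e_i$ and $a'+e_i$ are binary vectors in $\ker\varphi$, and we add their difference to $W$.
While $W\ne V$, each of these at least $\eps m/2-1$ trials succeeds with conditional probability at least $1/(4b)$.
At most $\delta m$ successes are needed, so whp we reach $W=V$.
By (ii), whp every $-\varphi e_i$ has a binary preimage $a$.
The resulting vectors $a+e_i$ span $\ker\varphi$ together with $V$.
\end{proof}

\paragraph{Transfer to the integers.}
The next proof uses the polynomial method in the style of Dvir~\cite{Dvir}.
Passing between characteristics by reducing polynomials is also central to Arsovski's work on Kakeya sets~\cite{Arsovski}.

\begin{proposition}
\label{thm_transfer}
Let $1\le k\le m$, and let $F$ be a finite field with $2m^2\le q\le|F|$.
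If $U=\{Aw:A\in\{0,1\}^{m\times k},\ w\in F^k\}$ has density $\rho$ in $F^m$, then at least $\rho(2m^2)^{-m}q^m$ vectors in $[q]^m$ have rank at most $k$.
\end{proposition}

\begin{proof}
Consider the monomials in $m$ variables that do not agree on $U$ with an $F$-linear combination of lexicographically smaller ones.
They form a basis of the functions $U\to F$, and their exponent vectors form a down-closed subset of $[\,|F|\,]^m$, which thus has density $\rho$.
Shortening one side of a box does not decrease the density of a down-closed subset.
So for $p=\lfloor q/m^2\rfloor$, at least $\rho p^m$ of these monomials have all exponents below $p$.

The integer vectors $Aw$ with $A\in\{0,1\}^{m\times k}$ and $w\in[mp]^k$ lie in $[q]^m$.
Suppose that there are fewer than $\rho p^m$ of them.
Then some nonzero combination $P$ of the selected monomials, with coprime integer coefficients, vanishes on all of them.
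For each $A$, the polynomial $P(Aw)\in\Z[w]$ has degree less than $mp$ and vanishes on $[mp]^k$, so it is zero.
Hence the reduction of $P$ to $F$ is nonzero and vanishes on $U$.
This contradicts the linear independence of the monomials.
\end{proof}

\paragraph{Amplification.}
Let $f$ be a random $L$-bit polynomial with $N\le L\le N^2$, and put $h=\lceil n^{3/2}\rceil$.
The first $\binom n2$ entries of $y=y(f)$ are independent and uniform on $[q]$.
Moreover:
\begin{itemize}
\item[(Y)] Given the preceding entries, each entry of $y$ is uniform on $q$ consecutive integers in $[0,Nq]$.
\end{itemize}
An entry $\mu$ can be represented by one new weight $\mu-s$, where $s$ is any partial sum of existing weights.
We first use this freedom to build a fine net.
Lueker~\cite{Lueker} proved a related result for unmodified random weights.

\begin{proposition}
\label{thm_net}
Whp the first $\binom n2$ entries of $y$ are partial sums of $\binom n2$ integer weights whose partial sums approximate every number in $[-2^{3h}q,2^{3h}q]$ within $2^{-5h}q$.
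\end{proposition}

\begin{proof}
We process the entries in order.
Let $P$ and $-Q$ be the largest and smallest current partial sums.
If the gaps between consecutive partial sums are at most $\eta$, this remains true after adding a weight of absolute value at most $P+Q+\eta$.

Use the first $h$ entries themselves as weights.
The gaps are at most $q$, and whp $P\ge2q$.
For the next two entries $\mu,\mu'$, add the weight $\mu-P$ and then, with the updated $Q$, the weight $\mu'+Q$.
This makes $Q$ at least the old value of $P-q$, and it at least doubles $P-q$.
After $3h+1$ such rounds we have $P,Q\ge2^{3h}q$.

Now suppose that the gaps are at most $\eta$, where $2^{-5h}q<\eta\le q$.
If the next entry $\mu$ satisfies $\mu-s\in[\eta/3,2\eta/3]$ for a partial sum $s$, then the weight $\mu-s$ reduces all gaps to at most $2\eta/3$.
Otherwise we add $\mu$ itself.
Every interval of length $2\eta$ in $[0,q]$ contains at least $\eta/6$ successful values of $\mu$, and for $\eta>q/2$ the choice $s=0$ provides that many.
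So the conditional probability of success is at least $1/24$.
We need $O(h)$ successes and have $\Omega(n^2)$ trials.
\end{proof}

\begin{proposition}
\label{thm_amplify}
Fix $\eps\in(0,1)$ and let $m\le(1-\eps)M$.
If the vectors of rank at most $k$ have density $2^{-O(nN)}$ in $[q]^m$, then whp $\rk(y)\le k+M-m$.
\end{proposition}

\begin{proof}
Write $y=(u,v)$, where $v$ consists of the last $m$ entries.
We will represent $u$ by $M-m$ weights, and use these same weights to correct a vector of rank at most $k$ to $v$.

\emph{Step 1: regularization.}
Every set of density $2^{-D}$ in $[q]^m$ supports a random vector $X$ such that
\[
\Pr[X_i=x\mid X_{<i}]\le2^{d_i}/q
\]
for fixed integers $d_i\ge0$ with $\sum_id_i\le D+m\log(2L+2)$.
Indeed, classify the prefixes of length $m-1$ by the $d\in\{0,\dots,L\}$ for which their number of extensions lies in $[2^{-d}q,2^{1-d}q)$.
Some class has density at least $2^{d-D}/(2L+2)$ in $[q]^{m-1}$.
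Apply induction to this class, put $d_m=d$, and extend uniformly.

We thus obtain $X$ with $\rk(X)\le k$ and $\sum_id_i=O(nN)$, and we take it independent of $u$.
Put $t=\lceil\eps M/4\rceil$, and call $i$ \emph{heavy} if $d_i>t$.
There are $O(n)$ heavy indices.
Reserve the following disjoint blocks of $u$, in this order: the entries used in Proposition~\ref{thm_net}; a block $\lambda$ of length $t$; a block of length $2h+\lceil d_i/h\rceil$ for each heavy $i$; and a block $\lambda'$ of length $t$.
Their total length is $\eps M/2+o(M)$, so they fit.
All entries of $u$ outside the first block and the heavy blocks serve as their own weights.

\emph{Step 2: spreading.}
If $i$ is not heavy, let $\xi_i$ be a uniformly random partial sum of $\lambda$.
If $i$ is heavy, write its block as $(\mu_1,\mu_1',\dots,\mu_h,\mu_h',\lambda^i)$, choose uniform binary vectors $b_1,\dots,b_h$, and put
\[
s_0=0,\qquad s_j=(\mu_j-s_{j-1})+(\mu_j'-s_{j-1})+b_j\cdot\lambda^i,\qquad\xi_i=s_h.
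\]
The weights of this block are the entries of $\lambda^i$ and the $2h$ bracketed numbers.
All $s_j$, $\mu_j$ and $\mu_j'$ are partial sums of them.
Up to a term not involving the $b_j$, we have $\xi_i=z\cdot\lambda^i$, where $z=\sum_j(-2)^{h-j}b_j$ determines $b_1,\dots,b_h$.

In both cases the coefficient vector $z$ is uniform on a set of size at least $2^{d_i}$.
Let $\kappa$ be the collision probability of $X_i+\xi_i$ given $(u,X_{<i})$.
Two samples with the same $z$ collide with probability at most $2^{d_i}/q$.
By (Y), two samples with different $z$ collide with probability at most $1/q$ on average over $u$.
Hence $\E\kappa\le2/q$.

\emph{Step 3: smoothing.}
Let $Z_i=X_i+\xi_i+a\cdot\lambda'$ with uniform $a\in\{0,1\}^t$, and let $g$ be its probability mass function given $(u,X_{<i})$.
Since $|\xi_i|\le2^hN^2q$, we have $|Z_i|\le2^{2h}q$.
Put $\sigma=2^{-4h}q$.
For an integer $s$ with $|s|<\sigma$ and independent samples $Z,Z'$ from $g$,
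\[
\|g-g(\cdot+s)\|_2^2=2\Pr[Z-Z'=0]-2\Pr[Z-Z'=s].
\]
Condition on $X_{<i}$ and the entries before $\lambda'$, and average over $\lambda'$.
Then $Z-Z'$ is the sum of two independent variables.
The first has point probabilities at most $\kappa$.
The second is $(a-a')\cdot\lambda'$, and by (Y) a shift by $s$ changes its law by at most $2^{-t}+\sigma/q$ in total variation.
So the displayed quantity has expectation at most $8\cdot2^{-4h}/q$, and Cauchy--Schwarz gives $\E\|g-g(\cdot+s)\|_1\le5\cdot2^{-h}$.

Divide $\Z$ into cells of $\sigma$ consecutive integers, and let $\bar g$ arise from $g$ by averaging over each cell.
Then
\begin{equation}
\label{eq_smooth}
\E\|g-\bar g\|_1\le\frac1\sigma\sum_{|s|<\sigma}\E\|g-g(\cdot+s)\|_1\le10\cdot2^{-h}.
\end{equation}

\emph{Step 4: coupling.}
Given $(u,v_{<i})$, the entry $v_i$ is uniform on a union of $q/\sigma$ disjoint intervals of $\sigma$ integers.
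Pick one of them uniformly and independently of $Z_i$.
If the net of Proposition~\ref{thm_net} exists, it has a partial sum $\zeta_i$ that moves the cell of $Z_i$ onto this interval, up to an offset of at most $2^{-h}\sigma$.
Hence we can couple $v_i$ with $X_i$ and the auxiliary choices so that
\[
v_i=Z_i+\zeta_i
\]
fails with probability at most $2^{-h}+\frac12\|g-\bar g\|_1$.
If there is no net, use the independent coupling.

Given $u$, perform these couplings for $i=1,\dots,m$ in turn.
Conditional on the whole history, $X_i$ has its prescribed law given $X_{<i}$, and $v_i$ has its prescribed law given $(u,v_{<i})$.
So $X$ remains independent of $u$, and $(u,v)$ has the law of $y$.
By~\eqref{eq_smooth}, all $m$ equations hold with probability at least $1-6m2^{-h}-o(1)=1-o(1)$.
In that case $v_i=X_i+\xi_i+a\cdot\lambda'+\zeta_i$ is a sum of partial sums from four disjoint groups of weights.
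We have used $k$ weights for $X$ and $M-m$ for $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_random}]
The upper bound is Proposition~\ref{thm_counting}.
Let $r=\lfloor(1-\eps)N^2/L\rfloor$, which is $o(N)$.
We may assume $r\ge1$, and so $L\le N^2$.
Put $m=\lfloor(1-\eps/4)M\rfloor$ and $k=m-r$, and choose a prime $\ell$ with $L/k\le\log\ell\le L/k+2$.
Then $\ell\to\infty$, $\ell^k\ge q$ and
\[
r\log\ell\le\Big(\frac{1-\eps}{(1-\eps/4)^2}+o(1)\Big)m\le(1-\eps/3)m.
\]
By Proposition~\ref{thm_field}, almost all $k$-dimensional subspaces of $\F_\ell^m$ are spanned by $0/1$-vectors.

Let $F$ be the field with $\ell^k$ elements.
A uniform element of $F^m$ is a uniform $m\times k$ matrix over $\F_\ell$.
Whp it has rank $k$, and then its column space is uniformly distributed.
So whp it equals $Aw$ for some $A\in\{0,1\}^{m\times k}$ and $w\in F^k$.
By Proposition~\ref{thm_transfer}, the vectors of rank at most $k$ have density $2^{-O(nN)}$ in $[q]^m$.
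Propositions~\ref{thm_amplify} and~\ref{thm_rank} now give $\lc_\fB(f)\le M-r$ whp.
\end{proof}

\section{Arbitrary Integer Polynomials}
\label{sec_every}

\begin{theorem}
\label{thm_every}
There is a constant $\gamma>0$ such that, for $L\ge N^{3/2}$, every multilinear polynomial $f$ with integer coefficients of absolute value at most $2^L$ satisfies $\sav_\fB(f)\ge\lfloor\gamma N^2/L\rfloor$.
\end{theorem}

Together with Proposition~\ref{thm_counting}, this shows that no construction can leave Walter's null set with much shorter coefficients than a random one.

\begin{corollary}
The least bit length of the coefficients of an integer polynomial with $\lc_\fB(f)=2^n-n-1$ is $\Theta(4^n)$.
\end{corollary}

We sample short integer relations of $y(f)$ and show that their common kernel is spanned by $0/1$-vectors.
Nguyen and Stern~\cite{NS} used short relations to recover a planted representation by partial sums, whereas here its existence has to be proved.
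Finding binary solutions by Fourier inversion follows Kuperberg, Lovett and Peled~\cite{KLP}.

\begin{proof}[Proof of Theorem~\ref{thm_every}]
Let $\eta>0$ be a small absolute constant.
We show that for large $m$ and $1\le r\le\eta\sqrt m$, every $y\in\Z^m$ with $\|y\|_\infty\le2^{\eta m^2/(4r)}$ has rank at most $m-r$.
Since $\|y(f)\|_\infty\le2^{L+n}$, the theorem then follows from Proposition~\ref{thm_rank}.
Small $n$ are covered by decreasing $\gamma$.
Below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\eta$, and $\mathrm e(t)=e^{2\pi\mathrm it}$.

\emph{Step 1: short relations.}
Put $H_0=2^{\lfloor\eta m/r\rfloor}$ and $H=H_0^3$.
As in Siegel's lemma, the map $v\mapsto(v\cdot y,\sum_iv_i)$ on $[H_0]^m$ has a fiber of size at least $H_0^{m/2}$.
By $(*)$, the differences within this fiber span a space $E$ of dimension $s\ge m/2$.
It is orthogonal to $y$ and to the all-ones vector, and it has a basis $u_1,\dots,u_s$ of integer vectors with entries of absolute value less than $H_0$.

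Let $\Lambda=E\cap\Z^m$, let $\Lambda^*\subseteq E$ be its dual lattice, and let $P$ be the orthogonal projection onto $E$.
Modulo any prime, $\Lambda$ reduces to a space of dimension $s$.
Draw $v\in\Lambda$ with probability proportional to $e^{-\pi\|v\|^2/H^2}$.
Poisson summation (see~\cite{Banaszczyk}) gives, for all $x\in\R^m$,
\begin{equation}
\label{eq_poisson}
0\le\E\,\mathrm e(x\cdot v)\le\sum_{z\in\Lambda^*}e^{-\pi H^2\|Px-z\|^2},\qquad\E\,e^{x\cdot v}\le e^{H^2\|x\|^2/(4\pi)}.
\end{equation}
It also bounds the probability of each coset of $2\Lambda$ by $2^{-s}\sum_{z\in\Lambda^*/2}e^{-\pi H^2\|z\|^2}$.

Points at distance at least $m/H$ from each other and from the center of such a Gaussian sum contribute at most $\sum_{j\ge1}(2j+3)^me^{-\pi m^2j^2}\le2^{-m}$ to it, by comparing volumes.
A nonzero vector of $\Lambda^*$ has a nonzero integer product with some $u_i$, so its length is at least $1/(\sqrt mH_0)\ge2m/H$.
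In particular, each coset of $2\Lambda$ has probability at most $2^{1-s}$.

\emph{Step 2: a Fourier estimate.}
Let $b\in\{0,\pm1\}^m$ have independent entries, equal to $1$ and to $-1$ with probability $1/32$ each.
Call $b$ \emph{regular} if $\|Pb\|^2\ge m/100$ and $b\cdot\Lambda=\Z$.
We have $\E\|Pb\|^2\ge m/32$.
By the Hanson--Wright inequality~\cite{RV}, $\|Pb\|^2$ deviates from its mean by $\tau m$ with probability at most $2e^{-\Omega(\tau^2m)}$ for $0<\tau\le1$.
If $Pb\ne0$ and $b\cdot\Lambda\ne\Z$, then $b$ is orthogonal to $\Lambda$ modulo some prime $p\le mH_0$.
By $(*)$ this has probability at most $mH_0(15/16)^s$.
So $b$ is regular with probability $1-2^{-\Omega(m)}$.

Let $b$ be regular.
The points of $\Lambda^*$ on the line $\R Pb$ are the integer multiples of $Pb$.
Every other point of $\Lambda^*$ has a nonzero integer product with one of the vectors $(b\cdot u_i)u_j-(b\cdot u_j)u_i$, since these span $E\cap b^\perp$.
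Its distance from the line is therefore at least $1/(2m^{3/2}H_0^2)\ge m/H$.
Thus~\eqref{eq_poisson} yields
\begin{equation}
\label{eq_decay}
0\le\E_v\,\mathrm e(2\tau b\cdot v)\le e^{-mH^2\tau^2/8}+2^{-m}\qquad\text{for }|\tau|\le1/4.
\end{equation}

\emph{Step 3: choice of the relations.}
Let $K\in\Z^{r\times m}$ have independent rows distributed as $v$, and let $K_1,\dots,K_m$ be its columns.
With probability at least $0.9-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_i\|K_i\|^2\le2rmH^2$, and $\|K_i\|\le Hm^{1/4}/20$ for all $i$.
\item[(b)] Modulo $2$, every nonempty sum of rows has at least $m/20$ ones.
\end{enumerate}
Indeed, by~\eqref{eq_poisson} the entries are subgaussian with variance proxy $H^2/(2\pi)$.
Markov's inequality gives the first part of (a), and the second part fails with probability at most $me^{O(r)-\Omega(\sqrt m)}$.
By the coset bound, (b) fails with probability at most $2^r2^{0.3m}2^{1-s}$.

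Let $Q=[-1/4,1/4]^r$, and let $B\subseteq Q$ be the ball of radius $m^{-1/4}/H$ around $0$.
Put
\[
I=\int_B\prod_i\cos(\pi\theta\cdot K_i)\,d\theta,\qquad
J=\int_{Q\setminus B}\prod_i\max\{|\cos(\pi\theta\cdot K_i)|,|\sin(\pi\theta\cdot K_i)|\}\,d\theta.
\]
Under (a) we have $|\theta\cdot K_i|\le1/20$ on $B$.
Use $\cos t\ge e^{-t^2}$ for $|t|\le1$, and apply Jensen's inequality on the cube $\|\theta\|_\infty\le1/(H\sqrt m)$, which lies in $B$.
This gives $I\ge(2e^{-7}/(H\sqrt m))^r$.

Since $\max\{|\cos t|,|\sin t|\}\le(15+\cos4t)/16$, the integrand of $J$ is at most $\E_b\,\mathrm e(2\theta\cdot Kb)$.
Applying~\eqref{eq_decay} to each row gives
\[
\E J\le\int_{\R^r\setminus B}e^{-mH^2\|\theta\|^2/8}\,d\theta+2^{-\Omega(m)}
\le e^{-\sqrt m/16}\Big(\frac8{H\sqrt m}\Big)^r+2^{-\Omega(m)}.
\]
We have $r\le\eta\sqrt m$ and $(H\sqrt m)^r\le2^{3\eta m+o(m)}$.
For small $\eta$ we can therefore fix $K$ with (a), (b) and $2^rJ=o(I)$.

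\emph{Step 4: spanning the kernel.}
For $\phi\in\F_2^m$ let
\[
Z_\phi=2^{-m}\sum_{a\in\{0,1\}^m,\ Ka=0}(-1)^{\phi\cdot a},\qquad
I_\phi=\int_Q\prod_i\frac{1+(-1)^{\phi_i}\mathrm e(\theta\cdot K_i)}2\,d\theta.
\]
By (b), the row space $C$ of $K$ modulo $2$ has dimension $r$.
The translates of $Q$ by $\{0,1/2\}^r$ tile the torus, so Fourier inversion gives $Z_\phi=\sum_{\psi\in\phi+C}I_\psi$.
Since $\sum_iK_i=0$, the integrand of $I_0$ equals that of $I$, and hence $|I_0-I|\le J$.
Since $\tan(\pi/20)<1/5$, we also have $|I_\psi|\le5^{-|\psi|}I+J$, where $|\psi|$ is the number of ones.
By (b), each coset of $C$ has at most one element with fewer than $m/40$ ones.
Consequently
\[
Z_0=(1+o(1))I,\qquad|Z_\phi|\le(1/5+o(1))I\quad\text{for all }\phi\notin C.
\]
A vector $\phi$ that is orthogonal modulo $2$ to all binary vectors in $\ker K$ has $Z_\phi=Z_0$, so it lies in $C$.
These binary vectors thus have rank at least $m-r$ over $\F_2$, and hence over $\R$.
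As $K$ has rank $r$, they span $\ker K$, which contains $y$.
\end{proof}

\section{Products of Complemented Variables}
\label{sec_complement}

\begin{theorem}
\label{thm_complement}
There is a constant $\gamma>0$ such that, for every $L=L(n)\ge1$, whp a random $L$-bit polynomial satisfies
\[
\Big\lfloor\frac{\gamma nN}{n+L}\Big\rfloor\le\sav_\fC(f)<\frac{2nN}{n+L}.
\]
\end{theorem}

Long and short coefficients require different constructions.
We prepare the former with two propositions.

\paragraph{A box of hyperplanes.}
We identify polynomials in $d$ variables with their coefficient vectors, indexed by the subsets of $\{1,\dots,d\}$.

\begin{proposition}
\label{thm_box}
For large $d$ there are a family $\fF$ of at least $2^d/4$ subsets and a nonzero integer vector $u^0$, vanishing on $\fF$ and with $\|u^0\|_1\le2^{d/3}$, that have the following property.
For every integer vector $u$ supported on $\fF$ with $\|u\|_\infty\le2^{d/2000}$, the hyperplane $(u^0+u)^\perp$ is spanned by members of $\fC$.
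\end{proposition}

\begin{proof}
Call a vector $\psi$ indexed by the subsets of a ground set \emph{admissible} if $\psi_\varnothing=1$ and every nonempty $S$ has a subset $T$ with
\begin{equation}
\label{eq_interval}
\psi\cdot g_{T,S\setminus T}=\sum_{T\subseteq U\subseteq S}(-1)^{|U\setminus T|}\psi_U=0.
\end{equation}
These products have distinct leading monomials $x^S$, so they span $\psi^\perp$.
If $\psi_S=0$, we can take $T=S$.

Let $a,b,c$ be new elements, and let $\chi_a(S)$ indicate whether $a\in S$.
If $\psi$ is admissible and is extended so as to ignore the new elements, then
\[
\psi,\qquad\psi-\chi_a,\qquad\psi\,(1-\chi_a-\chi_b-\chi_c)
\]
are admissible on the ground set enlarged by $a$, by $a$, and by $a,b,c$, respectively.
Only sets $S$ containing a new element need to be checked.
In the first case, obtain $T$ by removing $a$.
In the second, the value at $\{a\}$ is zero, and from a larger $S$ we remove $a$ and one other element.
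In the third, the value is zero if $S$ has exactly one new element, and otherwise we remove two new elements.

On the value $\alpha$ at the full ground set, these operations act as $\alpha\mapsto\alpha$, $\alpha-1$ and $-2\alpha$.
Start with the empty ground set, pass from $1$ to $0$, and perform $h+2$ steps of the form $\alpha\mapsto-2\alpha$ or $\alpha\mapsto-2\alpha-1$.
For $h\ge9$ this realizes every integer $|\alpha|\le2^h$ on a ground set of size $5h$, with all entries at most $2^{h+3}$ in absolute value.

Now put $e=\lfloor d/10\rfloor$, $t=\lfloor e/6\rfloor$ and $h=\lfloor d/1000\rfloor$.
Fix disjoint sets $X_1,X_2$ of $e$ elements each, and a further element $z$.
Let $\fF$ consist of the sets $S$ with
\[
z\in S,\qquad\big||S|-d/2\big|\le\sqrt d,\qquad|S\cap X_1|\ge e/3,\qquad|S\cap X_2|\ge e/3.
\]
Then $|\fF|\ge2^d/4$ by Chebyshev's inequality.
For each $t$-set $B\subseteq X_2$, independently choose a uniform $5h$-set $A_B\subseteq X_1$ and a uniform integer $\alpha_B\in[-2^h,2^h]$.
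Let $\psi^B$ be the vector constructed above on the ground set $A_B$ with value $\alpha_B$, and put $T_B=B\cup A_B\cup\{z\}$.
Define
\[
u^0_U=1\ \ (U\subseteq X_2,\ |U|\le t),\qquad u^0_{B\cup U}=\psi^B_U\ \ (U\subseteq A_B),\qquad u^0_{T_B}=\alpha_B,
\]
and let $u^0$ vanish elsewhere.
Then $\|u^0\|_1\le2^{2e+h+4}\le2^{d/3}$.

We check~\eqref{eq_interval} for $u^0+u$.
The sets just listed have no subset in $\fF$.
For them we remove one element of $U$, use the admissibility of $\psi^B$, or remove $z$, respectively.
All other sets outside $\fF$ have value zero.

It remains to treat $S\in\fF$.
Only $2^{o(d)}$ subsets of $S$ lie in $\fF$, so $|u\cdot g_{T,S\setminus T}|\le2^h$ for all $T\subseteq S$.
If $T_B\subseteq S$, then $u^0\cdot g_{T_B,S\setminus T_B}=\alpha_B$, because $u^0$ vanishes on all proper supersets of $T_B$.
For fixed $S$ and $u$, each of the at least $2^t$ sets $B\subseteq S$ therefore yields a solution $T=T_B$ of~\eqref{eq_interval}, independently and with probability at least $4^{-5h}2^{-h-2}$.
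They all fail with probability at most $\exp(-2^{d/200})$.
There are only $\exp(2^{o(d)})$ choices for $S$ and for the values of $u$ on its subsets.
So one outcome works for all $S$ and $u$.
\end{proof}

\begin{proposition}
\label{thm_solve}
Let $c\in[q]^m$ be uniform, and let $J\to\infty$ be an integer with $J\le m^{1/4}$ and $2\le q\le J^{m/4}$.
Then whp every integer $\beta$ with $|\beta|\le q\sqrt m$ equals $u\cdot c$ for some $u\in\Z^m$ with $\|u\|_\infty\le J^3$.
\end{proposition}

\begin{proof}
Let $Q$ be the sum of the first $\lceil\sqrt m/J\rceil$ entries.
Whp $q\sqrt m/(5J)\le Q\le2q\sqrt m/J$, and we condition on such a value.
Let $c'$ consist of the other entries, and let $u,u'$ have independent entries that are uniform on $\{-J,\dots,J\}$.
We bound the probability that $(u-u')\cdot c'\equiv0\pmod Q$.

Except with probability $e^{-\Omega(m/J)}$, the vector $u-u'$ has at least $j=m/(20J)$ entries equal to $1$.
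The Fourier transform of the uniform law on $[q]$ has modulus at most $(1+\Omega(q^2\theta^2))^{-1/2}$ for $|\theta|\le1/2$.
For such $u-u'$ the probability is therefore at most
\[
\frac1Q\sum_{\xi\in\Z}\big(1+\Omega(q^2\xi^2/Q^2)\big)^{-j/2}\le\frac{1+O(Q^2/(jq^2))}Q=\frac{1+O(1/J)}Q.
\]
For any other nonzero $u-u'$, exposing one relevant entry of $c'$ last gives the bound $(1+2Jq/Q)/q=O(\sqrt m/Q)$.
Finally, $\Pr[u=u']\le J^{-m/2}=o(1/Q)$.

The collision probability of $u\cdot c'$ modulo $Q$, given $c'$, thus has expectation $(1+o(1))/Q$.
It is always at least $1/Q$, so whp this residue is within $o(1)$ of uniform in total variation.
By Chebyshev's inequality, three quarters of all $u$ satisfy $|u\cdot c'|\le2Jq\sqrt m$.
These $u$ attain more than half of the residues.
Hence $\beta=(u+u')\cdot c'+zQ$ for two of them and an integer $z$ with $|z|\le25J^2$.
\end{proof}

\paragraph{The two constructions.}
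For short coefficients we use complements to adjust the terms of the next lower degree.
Over $\F_2$, this idea underlies Kirichenko's bound for polynomial normal forms~\cite{Kirichenko}.

\begin{proof}[Proof of Theorem~\ref{thm_complement}]
The upper bound is Proposition~\ref{thm_counting}.
For the lower bound we split the variables into outer ones $x$ and inner ones $x'$, and write $f=\sum_Sx^Sp_S(x')$.

\emph{Case 1: $L>2^{n/30}$.}
Consider a random $L$-bit polynomial in $d\to\infty$ variables, with coefficient vector $c$.
Apply Proposition~\ref{thm_solve} to its coefficients on the family $\fF$ of Proposition~\ref{thm_box}, with $J=\lfloor2^{d/6000}\rfloor$ and $\beta=-u^0\cdot c$.
The hypotheses hold if $L\le\gamma_0d2^d$ for a suitable constant $\gamma_0>0$.
So whp $c\in(u^0+u)^\perp$ for a permitted $u$, and the polynomial is a combination of $2^d-1$ members of $\fC$.

Choose $d$ minimal with $L\le\gamma_0d2^d$.
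Then $d=\Omega(n)$ and $2^d=O(L/n)$.
If $d>n-2$, the asserted lower bound is zero for small $\gamma$.
Otherwise take $d$ inner variables.
At least $2^{n-d}/4$ sets $S$ have $|S|\ge2$, and each of them saves one term with probability $1-o(1)$.
By Markov's inequality, whp the saving is at least $2^{n-d}/8=\Omega(nN/L)$.

\emph{Case 2: $L\le2^{n/30}$.}
Let $b=2^e$ be the least power of two with $b\ge10(n+L)/n$.
Take $e$ inner and $d=n-e\ge29n/30$ outer variables.
Put $j_0=\lfloor d/2\rfloor$ and $R_i=bq\,d^{5(j_0-i)}$.
We subtract multiples of members of $\fC$ from $f$ in rounds $j=j_0,j_0-2,\dots,j_0-2\lfloor\sqrt d\rfloor$, and keep writing $\sum_Sx^Sp_S$ for the remainder.
In round $j$, the sets of size $j$ are \emph{sources} and those of size $j-1$ are \emph{targets}.
At the start of the round, the coefficient vector of $p_S$ will have $\ell_1$-norm at most $R_{|S|}$ for all $|S|\le j$.
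Write $R=R_{j-1}$.

For each source $S$ and each inner monomial $\mu$, with coefficient $w$ in $p_S$, we subtract
\[
w\,\mu(x')\prod_{i\in S}(x_i-a_i).
\]
Here every term has its own bits $a_i\in\{0,1\}$, to be chosen below.
This removes $p_S$.
In addition, each source independently receives at most one \emph{extra weight} $w$.
With probability $1/10$ it is a uniform multiple of $q$ in $[R]$, and with probability $1/10$ it is uniform on $\{\pm2^iR:0\le i\le\lceil\log d\rceil\}$.
For an extra weight we subtract $w(\prod_{i\in S}(x_i-a_i)-x^S)$, which costs two terms.

Among the targets of the round, a bit $a_i$ belonging to $S$ affects only $T=S\setminus\{i\}$.
It adds $a_iw$ to $p_T(1,\dots,1)$.
So each target can choose the bits that affect it, and it tries to make this value zero in three stages.
\begin{enumerate}
\item Earlier rounds depend only on their extra weights and on the original coefficients of outer degree greater than $j$.
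Given these data, the current coefficients of outer degree $j$ and $j-1$ are independent and uniform modulo $q$.
The target controls at least $bd/2\ge4(n+L)$ ordinary weights.
By Proposition~\ref{thm_pairwise}, whp it can make the value divisible by $q$.
\item Whp it controls at least $d/25$ extra weights of the first kind.
Since $R/q\le2^{n/30+o(n)}$, Proposition~\ref{thm_pairwise} shows that whp it can make the value divisible by $R$.
\item The absolute value is now at most $(d+2)R$.
Whp all $O(\log d)$ possible extra weights of the second kind occur among its sources, and then it can make the value zero.
\end{enumerate}
A target that fails sets its bits to zero.

The weights of one source have total absolute value at most $3dR$.
For $|S|=i\le j-2$, round $j$ therefore increases the norm of $p_S$ by at most $3d^{j-i+1}R_{j-1}\le3d^{-2}R_i$.
The initial norms are at most $bq$ and there are $O(\sqrt d)$ rounds, so the promised bounds hold.

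For a successful target $T$, the polynomial $p_T$ vanishes at a point.
Hence $x^Tp_T$ is a combination of $b-1$ products of $x^T$ with point indicators in $x'$, and these products lie in $\fC$.
We expand the rest of the remainder into monomials.
Altogether there are $t=\Omega(2^d)$ targets and $(1+o(1))t$ sources, and each source has used $b$ ordinary terms in place of its $b$ monomials.
Whp $(1-o(1))t$ targets succeed, and the extra weights cost $(2/5+o(1))t$ terms.
The saving is thus at least $t/2=\Omega(N/b)=\Omega(nN/(n+L))$.
\end{proof}

\section{Open Problems}
\label{sec_open}

\paragraph{Worst case.}
Theorem~\ref{thm_every} loses a constant factor against Theorem~\ref{thm_random}.
Does every integer polynomial with $(1-\eps)4^n$-bit coefficients have a positive saving for large $n$?
We also do not know whether the lower bound of Theorem~\ref{thm_complement} holds for every polynomial.

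\paragraph{Sharper thresholds.}
For $\fC$ we have determined the threshold only up to a constant factor.
For $\fB$ the leading constant is $1$, but the width of the transition is open.

\paragraph{Algorithms.}
Our constructions rely on solutions of subset sum problems and on counting arguments.
It would be useful to know how much of the saving can be found in time polynomial in $2^n$ and $L$, particularly for $\fC$, whose members have small formulations.

\end{document}
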